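\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\tmax}{\mathbin{\widehat\otimes}}
\newcommand{\In}[1]{\mathcal I_{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\HD}{$(\mathrm H_D)$}

\begin{document}

\begin{frontmatter}
\title{The cost of omitting equations from the polarization hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The polarization hierarchy replaces $D$ bilinear constraints by at most $D(D+1)/2$ linear equations, selected by a polarization map. Zeiss characterized the maps for which it always converges. For every $D\ge2$ and every prescribed rate, we construct a single problem, over non-polyhedral convex sets, that is solved at level two if all equations are imposed, while every map imposing fewer is slower than that rate. Among convergent maps, one can be exact at level two and a second arbitrarily slow if and only if the equations of the second do not imply those of the first. For affine constraints on simplices that are infeasible by a small margin, we determine the worst-case level needed with the best $m$ equations, up to absolute constant factors.
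\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Consider the problem
\begin{equation}\label{eq:problem}
p^*=\min\{p(a,b):a\in K_A,\ b\in K_B,\ f(a,b)=0\},
\end{equation}
where $K_A,K_B$ are compact convex sets, $p$ and $f$ are affine in each argument, and $f$ takes values in a space $V$ of dimension $D$. Level $n$ of the polarization hierarchy of Pl\'avala, Ligthart and Gross~\cite{PLG} optimizes over symmetric states of $n$ copies of both sets. Such a state determines a symmetric tensor $M\in V\otimes V$, the correlation of the residual $f$ between two copies. The constraint in~\eqref{eq:problem} is replaced by
\[
\Pi(M)=0,
\]
where the linear \emph{polarization map} $\Pi$ is chosen by the user. The resulting lower bound on $p^*$ is denoted by $p_n^\Pi$.

Zeiss~\cite[Thm.~5.4]{Z} proved that $p_n^\Pi\to p^*$ under the condition
\begin{equation*}\tag{$\mathrm H_D$}
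\ker\Pi\text{ contains no nonzero positive semidefinite tensor,}
\end{equation*}
and that this condition is necessary for detecting all infeasible problems \cite[Prop.~4.5]{Z}. It leaves much freedom. It holds for $\Pi=\id$, which imposes all $D(D+1)/2$ scalar equations $M=0$, and for the trace, which imposes one. In the discussion preceding \cite[Thm.~4]{PLG}, the identity is expected to be the fastest of the proposed maps, but neither paper bounds the loss incurred by the others. The error bound $O(n^{-1/2})$ of~\cite{ZKSP} concerns a hierarchy with lifted local constraints and no polarization map.

One might hope to strengthen \HD{} to a condition that keeps this loss under control and still saves some equations. We show that there is no such condition. At a finite level, $M$ may be indefinite. A state that violates the constraint slightly can then be mixed with a small multiple of another state so that $M$ moves into $\ker\Pi$. We construct problems in which $M$ can be moved into the kernel in this way, but cannot be moved to zero:
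\begin{itemize}
\item For $D\ge2$ and any positive sequence $\varepsilon_n\to0$, there is one problem with $p_2^{\id}=p^*$ on which \emph{every} map imposing fewer than $D(D+1)/2$ equations has error at least $\varepsilon_n$ for all large $n$ (Thm.~\ref{thm:all}). Thus it does not help to choose $\Pi$ after seeing the problem. No problem over polytopes has this property (Rem.~\ref{rem:all}).
\item Let $\Pi,\Pi'$ satisfy \HD. Either the equations of $\Pi$ imply those of $\Pi'$, or there are problems on which $\Pi'$ is exact at level two and $\Pi$ is arbitrarily slow. In the second case, the level needed by $\Pi$ to reach a fixed accuracy is also unbounded over polytopes (Thm.~\ref{thm:order}). This separates the three maps of~\cite{PLG} (Rem.~\ref{rem:maps}).
\item For affine constraints on simplices with $\delta\le\norm f\le1$, a map satisfying \HD{} detects infeasibility at level $\chi(\Pi)\delta^{-2}+O(1)$ in the worst case as $\delta\to0$, for an explicit constant $\chi(\Pi)$ (Thm.~\ref{thm:level}). For $\delta^2\le1/(2D)$, Thm.~\ref{thm:rank} gives the order of the best level attainable with $m$ equations. Omitting one equation already raises it from $2$ to at least a constant times $1/(D\delta^2)$.
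\end{itemize}
The identity can in turn be arbitrarily slow (Ex.~\ref{ex:id}). Our lower bounds do not apply to the stronger hierarchy of \cite[Thm.~4]{PLG}, which solves all our examples at level two.

\section{Preliminaries}\label{sec:prelim}
We work over $\R$ in finite dimensions. For a state space $K$, that is, a nonempty compact convex set, $A(K)$ denotes the affine functions on $K$ and $A(K)^+$ the nonnegative ones. The maximal tensor product $K_1\tmax\cdots\tmax K_r$ consists of the multilinear forms on $A(K_1)\times\dots\times A(K_r)$ that are nonnegative on $A(K_1)^+\times\dots\times A(K_r)^+$ and equal $1$ at $(1,\dots,1)$. Points act by evaluation, and affine maps are extended linearly.

Let $\In n$ be the set of states in $K_A^{\tmax n}\tmax K_B^{\tmax n}$ that are invariant under independent permutations of the $A$-copies and the $B$-copies. For $y\in\In n$, $n\ge2$, and affine functions $\alpha,\alpha'$ on $K_A$ and $\beta,\beta'$ on $K_B$, put
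\[
[\alpha\beta,\alpha'\beta']_y=y(\alpha,\alpha',1,\dots,1;\ \beta,\beta',1,\dots,1).
\]
This extends to a symmetric bilinear form on the functions $K_A\times K_B\to\R$ that are affine in each argument. It satisfies $[1,1]_y=1$ and
\begin{equation}\label{eq:swap}
[\alpha\beta,\alpha'\beta']_y=[\alpha\beta',\alpha'\beta]_y\ge0\qquad(\alpha,\alpha',\beta,\beta'\ge0).
\end{equation}
An inner product on $V$ identifies the symmetric tensors $\Sym^2(V)$ with self-adjoint operators. The objective value of $y$ and its correlation tensor $M(y)\in\Sym^2(V)$ are defined by
\[
p(y)=[p,1]_y,\qquad\langle u,M(y)u'\rangle=\bigl[\langle u,f\rangle,\langle u',f\rangle\bigr]_y.
\]
As a tensor, $M(y)$ does not depend on the inner product. We abbreviate $u\odot u'=\frac12(u\otimes u'+u'\otimes u)$.

\paragraph{The hierarchies}
For a linear map $\Pi:V\otimes V\to W$ let $Z(\Pi)=\ker\Pi\cap\Sym^2(V)$. The relaxation \cite[Eq.~(2.3)]{Z} reads
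\[
\Omega_n^\Pi=\{y\in\In n:M(y)\in Z(\Pi)\},\qquad p_n^\Pi=\inf\{p(y):y\in\Omega_n^\Pi\}.
\]
By the \emph{rank} of $\Pi$ we mean the codimension of $Z(\Pi)$ in $\Sym^2(V)$. This is the number of independent equations imposed on $M(y)$. Discarding a copy maps $\Omega_{n+1}^\Pi$ into $\Omega_n^\Pi$, and tensor powers of feasible pairs lie in $\Omega_n^{\id}$. Hence, for feasible problems and all $\Pi$,
\[
p_n^\Pi\le p_{n+1}^\Pi,\qquad p_n^\Pi\le p_n^{\id}\le p^*.
\]
Level two of the stronger hierarchy requires $[\langle u,f\rangle,g]_y=0$ for all $u$ and $g$. Its value $q_2$ satisfies $p_2^{\id}\le q_2\le p^*$.

By \cite[Prop.~4.1]{Z}, \HD{} holds if and only if the quadratic form $x\mapsto\ell(\Pi(x\otimes x))$ is positive definite for some $\ell\in W^*$.

\section{No equation can be omitted}\label{sec:all}
The optimization problems in this paper share the following form. Let $G\subset[0,\infty)^2$ be a compact convex set, with coordinates $(\xi,\eta)$, that meets the line $\eta=0$ exactly in the origin. Let $L_A,L_B$ be state spaces, let $0\ne v\in V$, and let $h:L_A\times L_B\to V$ be affine in each argument, with $h(a_0,\cdot)=0$ for some $a_0\in L_A$. Define
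\begin{equation}\label{eq:construction}
\begin{gathered}
K_A=L_A\times G,\qquad K_B=L_B\times G,\\
f=h+(\eta_A+\eta_B)v,\qquad p=-\xi_A\xi_B,
\end{gathered}
\end{equation}
where the subscripts distinguish the two copies of $G$. The pairs $((a_0,0),(b,0))$ are feasible, so $p^*\le0$.

Write $h_b=h(\cdot,b)$. Let $\mathcal N$ be the set of finite nonnegative combinations of the tensors $(h_b\otimes h_b)(z)$, where $b\in L_B$ and $z\in L_A\tmax L_A$ is symmetric. The next proposition gives one criterion for exactness and one for slow convergence.

\begin{proposition}\label{prop:criteria}
The problem~\eqref{eq:construction} has the following properties.
\begin{enumerate}
\item[\upshape(i)] If $y\in\In2$ and $[\eta_A,\eta_B]_y=0$, then $p(y)=0$. In particular, if $[\eta_A,\eta_B]_y=0$ for all $y\in\Omega_2^\Pi$, then $p_2^\Pi=p^*=0$.
\item[\upshape(ii)] Suppose that $v\otimes v+N\in Z(\Pi)$ for some $N\in\mathcal N$. Then there is $n_0$, independent of $G$, such that $p_n^\Pi\le-\xi^2/2$ whenever $n\ge n_0$ and $(\xi,n^{-2})\in G$.
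\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\epsilon>0$. The coordinate $\eta$ is positive on the compact set $G\cap\{\xi\ge\epsilon\}$, so $\xi\le\epsilon+c\eta$ on $G$ for some $c\ge0$. By~\eqref{eq:swap},
\[
0\le[\xi_A,\eta_B]_y\le\epsilon[1,\eta_B]_y+c[\eta_A,\eta_B]_y=\epsilon[1,\eta_B]_y.
\]
Letting $\epsilon\to0$ gives $[\xi_A,\eta_B]_y=0$. The same argument in the second entry gives $[\xi_A,\xi_B]_y=0$. By~\eqref{eq:swap} again, $p(y)=-[\xi_A,\xi_B]_y=0$. The last assertion follows from $p_2^\Pi\le p^*\le0$.

(ii) Write $N=\sum_jt_j(h_{b_j}\otimes h_{b_j})(z_j)$ with $t_j\ge0$, and put $T=\sum_jt_j$. Embed $L_A$ and $L_B$ in $K_A$ and $K_B$ by setting the $G$-coordinates to zero. Let $y_j\in\In n$ be the average of
\[
z_j\otimes a_0^{\otimes(n-2)}\otimes b_j^{\otimes n}
\]
over all permutations of the $A$-copies. This is a two-copy version of the dilution behind \cite[Eq.~(6.2)]{Z}. Since $h(a_0,b_j)=0$, a permutation contributes to $M(y_j)$ only if it places both factors of $z_j$ in the first two positions. Hence
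\[
\sum_jt_jM(y_j)=\binom n2^{-1}N,\qquad p(y_j)=0.
\]
Let $g=(\xi,n^{-2})$, choose any $b\in L_B$, and put $\bar y=(a_0,g)^{\otimes n}\otimes(b,g)^{\otimes n}$. Then $M(\bar y)=4n^{-4}v\otimes v$ and $p(\bar y)=-\xi^2$. Set
\[
\theta=4n^{-4}\binom n2\le\frac2{n^2},\qquad y=\frac{\bar y+\theta\sum_jt_jy_j}{1+\theta T}\in\In n.
\]
The tensor $M(y)$ is a multiple of $v\otimes v+N$, so $y\in\Omega_n^\Pi$. Its objective value $-\xi^2/(1+\theta T)$ is at most $-\xi^2/2$ once $n^2\ge2T$.
\end{proof}

For a positive sequence $\varepsilon_n\to0$ we use
\begin{equation}\label{eq:G}
G_\varepsilon=\conv\Bigl(\{(0,0)\}\cup\bigl\{(\sqrt{2\varepsilon_n},n^{-2}):n\ge2\bigr\}\Bigr).
\end{equation}
This is the convex hull of a compact set, and it meets $\eta=0$ only in the origin. For $G=G_\varepsilon$, part~(ii) yields $p_n^\Pi\le-\varepsilon_n$ for all $n\ge n_0$.

To defeat all maps of deficient rank at once, we need $v\otimes v+\mathcal N$ to meet every line through the origin of $\Sym^2(V)$. To keep the identity exact, it must miss the origin itself. We achieve this with the lexicographic order.

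Let $V=\R^D$ with $D\ge2$, and list the pairs $i\le j$ in the order
\begin{equation}\label{eq:lex}
(1,1),(1,2),\dots,(1,D),(2,2),\dots,(2,D),\dots,(D,D).
\end{equation}
The \emph{leading entry} of a nonzero symmetric matrix is its first nonzero entry in this list. Define
\[
w_i=2^D+2^{D-i},\qquad\gamma(s)=(s^{w_1},\dots,s^{w_D}).
\]
The weights decrease strictly and satisfy $w_i+w_D=2w_{i+1}+1$ for $i<D$. Therefore the integers $w_i+w_j$ decrease strictly along~\eqref{eq:lex}. Moreover, $2w_D>w_1$. Put
\begin{equation}\label{eq:L}
\begin{gathered}
U=\{\pm e_1,\dots,\pm e_D\}\cup\{\gamma(s):s\ge1\},\\
L=\{x\in\R^D:1+\langle u,x\rangle\ge0\text{ for all }u\in U\}.
\end{gathered}
\end{equation}
Then $L$ is a state space with $[0,1]^D\subseteq L\subseteq[-1,1]^D$. It has a chain of nested faces at the origin, as do the standard examples of large singularity degree in conic optimization \cite[Sec.~4.3]{DW}. The next proposition shows that its maximal tensor square realizes the whole order~\eqref{eq:lex}.

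\begin{proposition}\label{prop:lex}
Let $h(x)=x$ on $L$. For every symmetric matrix $N$ with positive leading entry there are $t>0$ and a symmetric state $z\in L\tmax L$ with $(h\otimes h)(z)=tN$.
\end{proposition}

\begin{proof}
Let $N_{ij}$ be the leading entry, and put $\nu=\sum_{k,l}|N_{kl}|$ and $s_0=\nu/N_{ij}\ge1$. We first show that
\begin{equation}\label{eq:tail}
\langle\gamma(s),N\gamma(r)\rangle\ge0\qquad(s,r\ge s_0).
\end{equation}
By symmetry we may assume $s\ge r$. If $(k,l)$ follows $(i,j)$ in~\eqref{eq:lex}, then $w_l\le w_k\le w_i$ and $w_k+w_l\le w_i+w_j-1$. Hence
\[
s^{w_l}r^{w_k}\le s^{w_k}r^{w_l}\le s^{w_i}r^{w_k+w_l-w_i}\le s^{w_i}r^{w_j-1}.
\]
If $i\ne j$, the entry $N_{ji}$ contributes a nonnegative term. The left side of~\eqref{eq:tail} is therefore at least $(N_{ij}-\nu/r)s^{w_i}r^{w_j}\ge0$.

Now let $R=s_0^{w_1}$ and $t=1/(4\nu R)$. Define a symmetric bilinear form on $A(L)$ by
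\[
z\bigl(c+\langle u,\cdot\rangle,\ c'+\langle u',\cdot\rangle\bigr)=cc'+\frac{c'u_1+cu_1'}4+t\langle u,Nu'\rangle.
\]
It is normalized, and $(h\otimes h)(z)=tN$. By the bipolar theorem, $A(L)^+$ is the closed convex cone generated by the functions $1+\langle u,\cdot\rangle$, $u\in U$. It thus suffices to check positivity for $c=c'=1$ and $u,u'\in U$.

Every $u\in U$ satisfies $2+u_1\ge\norm u_\infty$, so the value of $z$ is at least
\[
\tfrac14\bigl(\norm u_\infty+\norm{u'}_\infty\bigr)+t\langle u,Nu'\rangle.
\]
If both norms exceed $R$, this is nonnegative by~\eqref{eq:tail}. Otherwise
\[
t|\langle u,Nu'\rangle|\le t\nu\norm u_\infty\norm{u'}_\infty\le\tfrac14\bigl(\norm u_\infty+\norm{u'}_\infty\bigr).
\]
Hence $z\in L\tmax L$.
\end{proof}

\begin{theorem}[All equations are needed]\label{thm:all}
Let $D\ge2$ and let $\varepsilon_n>0$ tend to zero. There is a feasible problem with $K_A\subset\R^{D+2}$, $K_B\subset\R^2$ and a jointly affine map $f$ into $\R^D$ such that $p_2^{\id}=p^*$, while every linear map $\Pi$ of rank less than $D(D+1)/2$ satisfies
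\[
p^*-p_n^\Pi\ge\varepsilon_n\qquad\text{for all }n\ge n_0(\Pi).
\]
\end{theorem}

\begin{proof}
In~\eqref{eq:construction} take $L_A=L$, a singleton $L_B$, $h(x)=x$, $a_0=0$, $v=e_D$ and $G=G_\varepsilon$.

Let $y\in\Omega_2^{\id}$. For $s\ge1$ consider
\[
\varphi_s=1+\langle\gamma(s),f\rangle=\bigl(1+\langle\gamma(s),x\rangle\bigr)+s^{w_D}\eta_A+s^{w_D}\eta_B.
\]
Each of the three summands is a nonnegative affine function on $K_A$ or on $K_B$. From~\eqref{eq:swap} and $M(y)=0$ we obtain
\[
0\le2s^{2w_D}[\eta_A,\eta_B]_y\le[\varphi_s,\varphi_s]_y=1+2\bigl[\langle\gamma(s),f\rangle,1\bigr]_y=O(s^{w_1})
\]
as $s\to\infty$. Since $2w_D>w_1$, it follows that $[\eta_A,\eta_B]_y=0$. Prop.~\ref{prop:criteria}(i) gives $p_2^{\id}=p^*=0$.

If $\Pi$ has rank less than $D(D+1)/2$, choose $0\ne M\in Z(\Pi)$ and scale it so that its leading entry is $2$. Then $N=M-e_D\otimes e_D$ has positive leading entry, so $N\in\mathcal N$ by Prop.~\ref{prop:lex}. Prop.~\ref{prop:criteria}(ii) gives the lower bound.
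\end{proof}

\begin{remark}\label{rem:all}
(a) The state spaces cannot both be polytopes. For a feasible problem over polytopes, linear programming duality provides a linear functional $\Lambda$ with
\[
p_2^{\id}=\min_{y\in\In2}\bigl(p(y)+\Lambda(M(y))\bigr).
\]
The map $\Pi=(\tr,\Lambda)$ then satisfies \HD, has rank at most two, and gives $p_2^\Pi=p_2^{\id}$. Semialgebraic sets, however, suffice to exclude any fixed polynomial rate. With $G=\{\xi\ge0,\ \xi^k\le\eta\le1\}$, the proof gives an error of at least $\frac12n^{-4/k}$ for large $n$.

(b) For $D\ge3$ the construction relies on entanglement. Identify $u\in\R^D$ with the polynomial $\sum_iu_it^i$, and let $\Pi$ be multiplication of polynomials. This map satisfies \HD{} and has rank $2D-1<D(D+1)/2$. Since $\varphi_s\ge0$ for all $s\ge1$, every nonzero residual has a positive lowest coefficient. Products of such polynomials cannot cancel. If $y\in\Omega_n^\Pi$ is a mixture of product states, it follows that $M(y)=0$, and hence $p(y)=0$. The error for this map is thus entirely due to entangled states.
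\end{remark}

The same criteria separate the identity from the stronger hierarchy.

\begin{example}[The identity can be arbitrarily slow]\label{ex:id}
Let $D\ge2$, let $L_A$ be the set of real positive semidefinite $2\times2$ matrices $\rho$ of trace one, and let $L_B$ be a singleton. Take
\[
h(\rho)=\rho_{11}e_1+\rho_{12}e_2,\qquad a_0=\operatorname{diag}(0,1),\qquad v=e_2,\qquad G=G_\varepsilon.
\]
The elements of $A(L_A)^+$ are the functions $\tr(P\rho)$ with $P$ positive semidefinite. The singlet state
\[
z(P,Q)=\tfrac12\bigl(\tr P\,\tr Q-\tr(PQ)\bigr)
\]
is symmetric and lies in $L_A\tmax L_A$. Direct evaluation gives $(h\otimes h)(z)=-\frac14v\otimes v$. Thus $-v\otimes v\in\mathcal N$, and $p_n^{\id}\le-\varepsilon_n$ for all large $n$.

Now let $y$ be feasible for level two of the stronger hierarchy, and let $\rho$ be its marginal on $L_A$. The equations $[\langle u,f\rangle,1]_y=0$ give $\rho_{11}=0$, hence $\rho_{12}=0$, and hence $[\eta_A+\eta_B,1]_y=0$. As $\eta_B\le1$, this implies $[\eta_A,\eta_B]_y=0$. Prop.~\ref{prop:criteria}(i) yields $q_2=p^*=0$. Since $p_n^\Pi\le p_n^{\id}$, no choice of $\Pi$ with $D\ge2$ admits a convergence rate valid for all problems.
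\end{example}

\section{The order of polarization maps}\label{sec:order}
If $Z(\Pi)\subseteq Z(\Pi')$, then $\Omega_n^\Pi\subseteq\Omega_n^{\Pi'}$, so $\Pi$ is at least as good as $\Pi'$ on every problem and at every level. We now show that no weaker comparison survives when this inclusion fails.

\begin{theorem}[Comparison of two maps]\label{thm:order}
Let $\Pi$ and $\Pi'$ satisfy \HD, and suppose that $Z(\Pi)\not\subseteq Z(\Pi')$.
\begin{enumerate}
\item[\upshape(i)] For every positive sequence $\varepsilon_n\to0$ there is a feasible problem with $p_2^{\Pi'}=p^*$ and $p^*-p_n^\Pi\ge\varepsilon_n$ for all large $n$.
\item[\upshape(ii)] For every $n\ge2$ there is a feasible problem over polytopes with $-1\le p\le0$, $p_2^{\Pi'}=p^*=0$ and $p_n^\Pi\le-\frac12$. The number of vertices does not depend on $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $M\in Z(\Pi)$ with $\Pi'(M)\ne0$. The functionals $\ell$ for which $x\mapsto\ell(\Pi'(x\otimes x))$ is positive definite form a nonempty open set. One of them therefore satisfies $\ell(\Pi'(M))\ne0$. We equip $V$ with the inner product defined by this quadratic form, so that $\ell\circ\Pi'=\tr$ on $\Sym^2(V)$. After replacing $M$ by $-M$ if necessary,
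\[
Z(\Pi')\subseteq\ker\tr,\qquad\tr M>0.
\]

We first decompose $M$. Let $e_1,\dots,e_D$ be an orthonormal eigenbasis of $M$ whose first eigenvalue is positive. For a sufficiently small positive multiple $v$ of $e_1$,
\[
N=M-v\otimes v=\sum_i\nu_i\,e_i\otimes e_i
\]
satisfies $\nu_1>0$ and $\tr N>0$. Put $\tau=\sum_{\nu_i>0}\nu_i$. Comparing diagonal entries shows that
\[
N=\sum_{\nu_i>0>\nu_k}\frac{\nu_i|\nu_k|}\tau\,(e_i+e_k)\odot(e_i-e_k)+\frac{\tr N}\tau\sum_{\nu_i>0}\nu_i\,e_i\odot e_i.
\]
The index $k=1$ does not occur in the first sum. Absorbing the positive coefficients into the vectors, we obtain
\begin{equation}\label{eq:acute}
N=\sum_{j=1}^ru_j^+\odot u_j^-,\qquad\langle u_j^+,u_j^-\rangle\ge0,\qquad\langle u_j^\pm,v\rangle\ge0.
\end{equation}

Next we define $h$. Let $L_A$ be a simplex with vertices $a_0,a_1^\pm,\dots,a_r^\pm$, and let $L_B$ be a simplex with vertices $b_1,\dots,b_r$. Choose $R>0$ with $R\norm v\ge\norm{u_j^\pm}$ for all $j$, and set
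\[
h(a_0,b_l)=0,\qquad h(a_j^\pm,b_l)=\begin{cases}u_j^\pm,&l=j,\\ Rv,&l\ne j.\end{cases}
\]
The choice $z=a_j^+\odot a_j^-$, $b=b_j$ shows that $u_j^+\odot u_j^-\in\mathcal N$. Hence $N\in\mathcal N$, and Prop.~\ref{prop:criteria}(ii) applies to $\Pi$.

The values $Rv$ ensure that all vertices $a,a'$ of $L_A$ and $b,b'$ of $L_B$ satisfy
\begin{equation}\label{eq:exchange}
\langle h(a,b),h(a',b')\rangle+\langle h(a,b'),h(a',b)\rangle\ge0.
\end{equation}
To see this, suppose that the first term is negative. By~\eqref{eq:acute}, this requires $a\in\{a_j^\pm\}$, $b=b_j$, $a'\in\{a_l^\pm\}$ and $b'=b_l$ with $j\ne l$. The second term then equals $R^2\norm v^2$, which is at least the modulus of the first. The case of a negative second term follows by exchanging $b$ and $b'$.

It remains to prove exactness for $\Pi'$. Let $y\in\Omega_2^{\Pi'}$, and write $h_i=\langle e_i,h\rangle$ and $\zeta=\eta_A+\eta_B$. Then
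\begin{equation}\label{eq:trace}
0=\tr M(y)=\sum_i[h_i,h_i]_y+2\bigl[\langle v,h\rangle,\zeta\bigr]_y+\norm v^2[\zeta,\zeta]_y.
\end{equation}
In barycentric coordinates $\alpha_a,\beta_b$ we have $h=\sum_{a,b}\alpha_a\beta_b\,h(a,b)$, so
\[
\sum_i[h_i,h_i]_y=\sum_{a,a',b,b'}[\alpha_a\beta_b,\alpha_{a'}\beta_{b'}]_y\,\langle h(a,b),h(a',b')\rangle.
\]
By~\eqref{eq:swap}, the brackets are nonnegative and unchanged when $b$ and $b'$ are exchanged. This sum is therefore nonnegative by~\eqref{eq:exchange}. The second term in~\eqref{eq:trace} is nonnegative because $\langle v,h(a,b)\rangle\ge0$ at all vertices. The third is at least $2\norm v^2[\eta_A,\eta_B]_y$. Thus $[\eta_A,\eta_B]_y=0$, and Prop.~\ref{prop:criteria}(i) gives $p_2^{\Pi'}=p^*=0$ for every choice of $G$.

Taking $G=G_\varepsilon$ proves~(i). For~(ii) we may assume $n\ge n_0$, by monotonicity in $n$, and we take $G=\conv\{(0,0),(1,n^{-2})\}$.
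\end{proof}

\begin{remark}[The maps of~\cite{PLG}]\label{rem:maps}
Let $V=\R^{d\times d}$ with $d\ge2$. Besides the identity, \cite{PLG} proposes $\Pi_{\rm M}(X\otimes Y)=X^{\mathsf T}Y$ and $\Pi_{\rm HS}(X\otimes Y)=\tr(X^{\mathsf T}Y)$. Both satisfy \HD{} \cite[Rem.~5.2]{Z}. In terms of matrix units,
\begin{equation}\label{eq:units}
\begin{aligned}
E_{11}\otimes E_{11}-E_{21}\otimes E_{21}&\in Z(\Pi_{\rm M})\setminus Z(\id),\\
E_{11}\otimes E_{11}-E_{12}\otimes E_{12}&\in Z(\Pi_{\rm HS})\setminus Z(\Pi_{\rm M}).
\end{aligned}
\end{equation}
Passing from $\id$ to $\Pi_{\rm M}$, or from $\Pi_{\rm M}$ to $\Pi_{\rm HS}$, can therefore turn exactness at level two into arbitrarily slow convergence.
\end{remark}

\section{Linear-programming levels}\label{sec:lp}
Under \HD, every infeasible problem is detected at some finite level, but \cite[Rem.~5.5(b)]{Z} does not bound this level. We determine it in the setting of \cite[Ex.~3.1 and Prop.~4.5]{Z}, first for a given map and then for the best map of a given rank.

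Fix the inner product on $V$ and let $0<\delta<1$. Call a problem \emph{$\delta$-infeasible} if $K_A$ is a simplex, $K_B$ is a singleton, and $\delta\le\norm f\le1$ everywhere. Let $n_\Pi(\delta)$ be the least $n\ge2$ such that $\Omega_n^\Pi=\varnothing$ for all $\delta$-infeasible problems.

\subsection{The worst-case level}
Write $M=M_+-M_-$ for the decomposition into positive and negative parts. For $\Pi$ satisfying \HD, define
\[
\chi(\Pi)=\max_{0\ne M\in Z(\Pi)}\frac{\lambda_{\max}(M)}{\tr M_-},
\]
with $\chi(\Pi)=0$ if $Z(\Pi)=\{0\}$. Condition \HD{} says exactly that the denominator never vanishes, and the maximum is attained by homogeneity and compactness.

\begin{theorem}\label{thm:level}
If $\Pi$ satisfies \HD{} and $0<\delta<1$, then
\[
\chi(\Pi)\,(\delta^{-2}-D)\le n_\Pi(\delta)\le\chi(\Pi)\,\delta^{-2}+2.
\]
In particular, $n_{\id}(\delta)=2$.
\end{theorem}

\begin{proof}
Write $\chi=\chi(\Pi)$. For a $\delta$-infeasible problem, a state $y\in\In n$ is the law of an exchangeable sequence of $n$ vertices. If $X_1,\dots,X_n$ are their residuals, then $M(y)=\mathbb E[X_1\otimes X_2]$.

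For the upper bound, let $y\in\Omega_n^\Pi$ and $M=M(y)$. The range of $f$ is convex and has distance at least $\delta$ from the origin. Hence $\langle e,f\rangle\ge\delta$ for some unit vector $e$, and $\lambda_{\max}(M)\ge\delta^2$. On the other hand,
\[
\mathbb E[X_1\otimes X_1]+(n-1)M=\frac1n\,\mathbb E\bigl[(X_1+\dots+X_n)^{\otimes2}\bigr]
\]
is positive semidefinite. Taking the trace over the negative eigenspace of $M$ gives $(n-1)\tr M_-\le1$. Thus $\delta^2\le\chi/(n-1)$, and all levels $n>\chi\delta^{-2}+1$ are infeasible.

For the lower bound we may assume that $x=\chi(\delta^{-2}-D)>2$. Choose an even $n$ with $x-1<n\le x+1$. Let $M=\sum_i\lambda_ie_i\otimes e_i$ be the spectral decomposition of a maximizer for $\chi$, scaled so that $\lambda_1=\lambda_{\max}(M)=\delta^2$. Then
\begin{equation}\label{eq:budget}
\tr M_++(n-1)\tr M_-\le D\delta^2+x\delta^2/\chi=1.
\end{equation}
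Put $\rho=\sqrt{1-\delta^2}$, and let $f$ map the vertices of a simplex to the points $\delta e_1$ and $\delta e_1\pm\rho e_i$, $i\ge2$. This problem is $\delta$-infeasible. For $i\ge2$ set
\[
\pi_i=\begin{cases}\lambda_i/\rho^2,&\lambda_i\ge0,\\(n-1)|\lambda_i|/\rho^2,&\lambda_i<0.\end{cases}
\]
By~\eqref{eq:budget}, $\sum_{i\ge2}\pi_i\le1$. With probability $\pi_i$ let $X_k=\delta e_1+s_k\rho e_i$ for $k=1,\dots,n$, with signs chosen as follows. If $\lambda_i\ge0$, all $s_k$ equal one uniformly random sign. If $\lambda_i<0$, they are uniform subject to $\sum_ks_k=0$; this is the classical urn example (see~\cite{DF}), for which $\mathbb E[s_1s_2]=-1/(n-1)$. With the remaining probability let all $X_k=\delta e_1$.

The signs have mean zero, so $\mathbb E[X_1\otimes X_2]=M\in Z(\Pi)$. Level $n$ and all lower levels are thus feasible, and $n_\Pi(\delta)\ge n+1>x$.
\end{proof}

For the Frobenius inner product in Rem.~\ref{rem:maps}, the elements of $Z(\Pi_{\rm HS})$ are traceless, so $\chi(\Pi_{\rm M})\le\chi(\Pi_{\rm HS})\le1$. The first tensor in~\eqref{eq:units} gives equality. The additional equations of $\Pi_{\rm M}$ therefore do not improve the leading term of the worst-case level.

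\subsection{The best map of a given rank}
Let $\norm\cdot_1$, $\norm\cdot_2$ and $\norm\cdot_{\op}$ denote the trace, Frobenius and operator norms. Minimizing $\chi$ amounts to estimating a Gelfand width of the trace-norm ball in the operator norm. For general square matrices such widths are studied in~\cite{CD,HPV,P}. The estimates of $\chi$ below adapt these methods to symmetric matrices; in particular, the lower bound uses the projection argument of \cite[Sec.~3]{P}.

\begin{theorem}\label{thm:rank}
Let $D\ge2$, $\Delta=D(D+1)/2$, $1\le m<\Delta$ and $0<\delta\le(2D)^{-1/2}$. Put
\[
\omega=\min\Bigl\{1,\sqrt{\frac{\Delta-m+D}{mD}}\Bigr\}.
\]
Every map $\Pi$ of rank at most $m$ that satisfies \HD{} has $n_\Pi(\delta)\ge\omega/(16\delta^2)$. Some such map has $n_\Pi(\delta)\le C\omega/\delta^2$, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
We have $\delta^{-2}-D\ge\frac12\delta^{-2}$. Also $\omega\ge1/D$, so $\omega\delta^{-2}\ge2$. By Thm.~\ref{thm:level}, it suffices to show that $\chi(\Pi)\ge\omega/8$ for all these maps and that $\chi(\Pi)=O(\omega)$ for one of them.

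We begin with the lower bound. Since $Z(\Pi)=-Z(\Pi)$,
\begin{equation}\label{eq:ratio}
\chi(\Pi)\ge\frac{\norm M_{\op}}{\norm M_1}\ge\frac1D\qquad(0\ne M\in Z(\Pi)).
\end{equation}
For $1\le r\le D$ let $U_r$ be the space of symmetric matrices whose entries vanish when both indices exceed $r$. Its elements have rank at most $2r$, and its dimension is $d_r=r(2D-r+1)/2\ge r(D+1)/2$. The tensors $e_i\otimes e_i$ and $\sqrt2\,e_i\odot e_j$ that it contains, $i<j$, form an orthonormal basis with trace norms at most $\sqrt2$.

Suppose $d_r>m$, and let $P$ be the orthogonal projection onto $Z(\Pi)\cap U_r$. As $\tr P\ge d_r-m$, some basis element $F$ has a projection $M=PF$ with $\norm M_2^2\ge1-m/d_r$. Moreover,
\[
\norm M_2^2=\tr(MF)\le\sqrt2\,\norm M_{\op},\qquad\norm M_1\le\sqrt{2r}\,\norm M_2.
\]
Inserting these bounds into~\eqref{eq:ratio} yields
\begin{equation}\label{eq:r}
\chi(\Pi)^2\ge\frac{1-m/d_r}{4r}.
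\end{equation}
If $m\ge\Delta/2$, take $r=D$ to get $\chi(\Pi)^2\ge(\Delta-m)/(8mD)$. In this case~\eqref{eq:ratio} also gives $\chi(\Pi)^2\ge1/(4m)$, and averaging the two bounds gives $\chi(\Pi)^2\ge\omega^2/16$. If $m<\Delta/2$, take $r=\lceil4m/(D+1)\rceil\le D$. Then $d_r\ge2m$ and $r\le5\max\{1,m/D\}$. Since $\Delta+D\le\frac54D^2$, \eqref{eq:r} gives
\[
\chi(\Pi)^2\ge\tfrac1{40}\min\{1,D/m\}\ge\omega^2/50.
\]

For the upper bound, $\chi(\tr)=1$ settles the case $\omega=1$, which includes $m=1$. Let $\omega<1$, and let $Z$ be a uniformly random subspace of $\Sym^2(V)$ of codimension $m-1\ge1$ and dimension $k=\Delta-m+1$. Let $P_Z$ be the orthogonal projection onto $Z$. We use two standard facts about a bounded set $B\subset\Sym^2(V)$ with Gaussian width $w(B)$ \cite[Thms.~9.4.2 and~7.7.1]{V}. First,
\[
\mathbb E\diam(B\cap Z)\le C_1\frac{w(B)}{\sqrt{m-1}}.
\]
Second, with probability at least $1-2e^{-k}>\frac14$,
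\[
\diam(P_ZB)\le C_1\frac{w(B)+\sqrt k\,\diam B}{\sqrt\Delta}.
\]
Here and below the constants are absolute. Let $B$ be the unit ball of the trace norm. Then $\diam B=2$, and $w(B)=O(\sqrt D)$ is the expected operator norm of a symmetric Gaussian matrix. By Markov's inequality, some $Z$ satisfies both diameter bounds, with $4C_1$ in place of $C_1$. For $M\in Z$ it follows that
\[
\norm M_{\op}=\max_{X\in B}\tr(M\,P_ZX)\le C_2\sqrt{\frac{D+k}\Delta}\,\norm M_2,\qquad\norm M_2\le C_2\sqrt{\frac Dm}\,\norm M_1.
\]
Hence $\norm M_{\op}\le C_3\,\omega\norm M_1$ on $Z$. Choose $\Pi$ with $Z(\Pi)=Z\cap\ker\tr$. It has rank at most $m$ and satisfies \HD. Since $\tr M_-=\frac12\norm M_1$ for traceless $M$, we conclude that $\chi(\Pi)\le2C_3\,\omega$.
\end{proof}

Thus, on $\delta$-infeasible problems with $\delta^2\le1/(2D)$, the first $D$ equations improve the worst-case level of the trace by at most a constant factor. For $D\le m\le\Delta/2$, the best $m$ equations gain a factor of order $\sqrt{m/D}$. With all equations but one, the best level is still of order $1/(D\delta^2)$. The last equation lowers it to $2$.

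\end{document}
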